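\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{hyp}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Computational Price of Making Regression\\ Both Fair and Robust to Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a learner that sees only poisoned data can efficiently find a linear model that is accurate and fair on the clean data. The objective is the mean-squared error plus $\lambda$ times the gap between group errors. For a fixed number of groups and stable, well-conditioned data, fairness alone and robustness alone are achievable in polynomial time, and both together are achievable by exhaustive search. We give a polynomial-time defense with approximation ratio $\alpha=\max\{1,(1+\lambda-\pi_{\min})(1-1/\kappa)\}$, where $\pi_{\min}$ is the smallest group proportion and $\kappa$ bounds the conditioning of the features. We then prove that the best polynomial-time ratio is either $\alpha$ or $1$. Any constant improvement on $\alpha$ can be amplified into a robust covariance estimator for all stable datasets, and such an estimator would solve sparse PCA arbitrarily far below the spectral threshold. Under a weak form of the standard sparse PCA conjecture, $\alpha$ is therefore exactly optimal, even for two groups and an arbitrarily small fraction of inserted points.
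\end{abstract}

\section{Introduction}
Models used in lending, education and medicine are expected to serve different population groups equally well. They are also trained on data that an adversary may have altered. The two concerns interact, since a small amount of poisoned data can undo the effect of a fairness constraint \cite{solans,chang}.

Jin and Lai \cite{jinlai} raised the problem of designing a regression model that meets both requirements. They score a model by its mean-squared error (MSE) plus $\lambda$ times the gap between the MSEs of two groups, and they study an attacker who inserts one point or adds a rank-one matrix to the features. Their defender knows the clean dataset and prepares for the worst attack on it. A learner that has actually been poisoned does not know the clean dataset, and it cannot tell which of its samples are genuine.

In this paper we keep the objective of \cite{jinlai}, give the defender only the poisoned data, and evaluate it on the clean data. We assume that the features of each group have a second-moment matrix between $I$ and $\kappa I$. We also assume that the clean data are stable, meaning that no small set of samples carries much of the second moment in any direction. For a fixed number of groups, the optimum can then be approached if there is no attack, if $\lambda=0$, or if running time is unlimited. Our main result is that, under a standard hardness conjecture, a polynomial-time defender facing both requirements loses exactly the factor
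\begin{equation}\label{eq:alpha}
\alpha=\max\Big\{1,\ (1+\lambda-\pi_{\min})\Big(1-\frac1\kappa\Big)\Big\},
\end{equation}
where $\pi_{\min}$ is the smallest group proportion. This factor does not shrink with the strength of the attack. For two equal groups, $\kappa=10$ and $\lambda=5$, it is $4.95$.

For the upper bound, we estimate each group's loss by a filtered Huber loss. We then weaken the fairness penalty just enough to make the clean objective convex, and run a subgradient method. The defense tolerates insertions, deletions and feature modifications together, for any number of groups.

The main challenge is the lower bound. Beyond the range of convexity, a fair model may need a direction in which the worse-off groups have unusually low variance, and inserted points can hide that direction by supplying the missing variance. A defender that beats $\alpha$ is only forced to uncover directions in which almost all of the possible deficit is hidden. Sparse PCA, by contrast, hides only a tiny deficit. We bridge the two by a tensor power, which magnifies the deficit and uses up the stability of the clean data only linearly in the number of factors. It follows unconditionally that beating $\alpha$ is as hard as robust covariance estimation for all stable datasets. The conjecture is used only to rule out such an estimator.

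Section~\ref{sec:related} reviews related work. Section~\ref{sec:defense} formulates the problem and gives the defense. Section~\ref{sec:opt} proves its optimality, and Section~\ref{sec:gauss} treats Gaussian data. Section~\ref{sec:conc} concludes, and the appendices contain the proofs.

\section{Related work}\label{sec:related}
\noindent\textbf{Fair learning under attack.} Accuracy parity for regression is studied in \cite{chi}. Khalili et al.\ \cite{khalili} solve a two-group version on clean data, under an assumption on the groupwise optima. Poisoning attacks on fair learners appear in \cite{solans,chang}, and limits and guarantees for fair classification from corrupted data in \cite{konst,celis}. The closest work is \cite{jinlai}. To our knowledge, no computational separation was known between robust fair regression and its two constituent problems.

\noindent\textbf{Robust estimation.} Our stability condition is resilience \cite{scv} applied to second moments. Filtering is due to Diakonikolas et al.\ \cite{dkk}, descent with robust gradient estimates appears in \cite{prasad}, and filtering followed by a Huber loss is due to Pensia, Jog and Loh \cite{pjl}. We use all three ideas. The role of the condition number in efficient robust regression is examined in \cite{adil}. Known efficient robust covariance estimators need more than stability, for example Gaussianity \cite{dkk} or moment bounds with sum-of-squares certificates \cite{kss}.

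\noindent\textbf{Hardness of robust estimation.} For Gaussian covariance estimation, there are statistical query and low-degree lower bounds when the sample size is subquadratic in the dimension \cite{dks,dhpt}. Section~\ref{sec:gauss} uses the same kind of instance. Hopkins and Li \cite{hl} relate better rates for robust mean estimation to small-set expansion. Brennan and Bresler \cite{bb} reduce variants of planted clique to robust estimation of sparse parameters. Tensor powers are a familiar way to amplify gaps for hypercontractive norms \cite{bbh}. Here they are applied to an estimation problem, with no moment bound beyond the second, and the loss in stability must be linear for the reduction to work.

\section{Defense from poisoned data}\label{sec:defense}
\subsection{Problem formulation}
The clean dataset has $K\ge2$ groups. Group $g$ consists of $n_g=\pi_gn$ samples $z=(x,y)\in\R^p\times\R$, and $\E_g$ denotes the average over them. For $\lambda\ge0$, define
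\[
L_g(\beta)=\E_g(y-x^\top\beta)^2,\qquad
\Phi(\ell)=\sum_g\pi_g\ell_g+\lambda\big(\max_g\ell_g-\min_g\ell_g\big).
\]
The objective is $J(\beta)=\Phi(L(\beta))$, where $L=(L_1,\dots,L_K)$, and its minimum is $J^*$. For $K=2$ this is the objective of \cite{jinlai}. Norms are Euclidean for vectors and tensors, and spectral for matrices.

For $\kappa>1$, $s\in(0,1]$ and $\rho>0$, let $\mathcal D(\kappa,s,\rho)$ be the class of datasets in which every group satisfies
\begin{itemize}
\item[(A1)] $I\preceq\E_g\,xx^\top\preceq\kappa I$ and $\E_g\,y^2\le1$;
\item[(A2)] $\E_g[zz^\top\one_U]\preceq\rho I$ for every set $U$ of at most $sn_g$ samples.
\end{itemize}
Some tail condition like (A2) is needed, because a few genuine points that dominate a group's loss cannot be told apart from inserted ones. The condition is mild. If $\E_g|u^\top z|^q\le B^q$ for some $q>2$ and all unit $u$, H\"older's inequality gives (A2) for every $s$, with $\rho=B^2s^{1-2/q}$.

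Let $\epsilon\in(0,1/2]$. In an \emph{$\epsilon$-attack}, the adversary inspects the dataset and then, in each group $g$,
\begin{enumerate}
\item adds to the feature matrix a matrix $\Delta_g$ with $\|\Delta_g\|^2\le\epsilon n_g$;
\item deletes at most $\epsilon n_g$ samples;
\item inserts at most $\epsilon n_g$ arbitrary samples.
\end{enumerate}
This covers both types of attack in \cite{jinlai}. An \emph{$\epsilon$-insertion} uses only the third step. The defender receives the poisoned groups and the parameters $\pi,\lambda,\kappa,s,\rho,\epsilon$, and is scored by $J$. We count arithmetic operations, and treat square roots and symmetric eigendecompositions as polynomial-time primitives.

By (A1), $J(0)\le1+\lambda$ and $\sqrt{L_g(\beta)}\ge\|\beta\|-1$. Thus every $\beta$ with $J(\beta)\le1+\lambda$, including every minimizer, satisfies
\begin{equation}\label{eq:R}
\|\beta\|\le R:=1+\sqrt{1+\lambda}.
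\end{equation}

\begin{rmk}\label{rmk:clean}
Without an attack, the problem is tractable for fixed $K$. Bienstock \cite{bienstock} shows that a quadratic program with a fixed number of quadratic constraints, one of them strictly convex, can be solved to any accuracy in objective and feasibility, in time polynomial in the input size and the number of accuracy bits. For each pair $i\ne j$, apply this to $J$ on the set where $\|\beta\|\le R$ and $L_j\le L_g\le L_i$ for all $g$. On that set $J$ is quadratic.
\end{rmk}

\subsection{Proposed method}
Put $\delta=\rho+\sqrt{\epsilon/s}$ and assume $\delta\le1$. In this section and its proofs, $C$ denotes constants that depend only on $\kappa$ and $\lambda$.

\smallskip\noindent\textbf{Estimating the group losses}\\
Let $\hat z_i=(\hat x_i,\hat y_i)$, $i=1,\dots,\hat n_g$, be the observed samples of group $g$. We find weights $\omega_i\in[0,1]$ such that
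\begin{equation}\label{eq:weights}
\sum_i(1-\omega_i)\le3\epsilon\hat n_g,\qquad \sum_i\omega_i\hat z_i\hat z_i^\top\preceq11\kappa\hat n_gI.
\end{equation}
Let $H(r)=r^2-(|r|-\tau)_+^2$ be the Huber loss with $\tau=(R+2)\sqrt{2\kappa/s}$, and set
\[
\tilde L_g(\beta)=\frac1{\hat n_g}\sum_i\omega_iH(\hat y_i-\hat x_i^\top\beta).
\]

\begin{lem}\label{lem:huber}
Weights satisfying \eqref{eq:weights} can be found in polynomial time. For any such weights and all $\|\beta\|\le R$,
\[
|\tilde L_g(\beta)-L_g(\beta)|\le C\delta,\qquad \|\nabla\tilde L_g(\beta)-\nabla L_g(\beta)\|\le C\sqrt\delta .
\]
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:huber}.\end{IEEEproof}

The defender can therefore evaluate $J$ accurately at any $\beta$ in the ball. However, the functions $\tilde L_g$ are not quadratic, so Remark~\ref{rmk:clean} does not apply to them.

\smallskip\noindent\textbf{Convexifying the objective}\\
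Write $\Phi(\ell)=\max_{i\ne j}\langle w^{ij},\ell\rangle$, where $w^{ij}=\pi+\lambda(e_i-e_j)$. Nonconvexity can come only from the weight $\pi_j-\lambda$ on the best-served group. We raise that weight by moving $w^{ij}$ toward $e_j$:
\[
\alpha_j=\max\Big\{1,(1+\lambda-\pi_j)\Big(1-\frac1\kappa\Big)\Big\},\qquad
\tilde w^{ij}=\frac{w^{ij}}{\alpha_j}+\Big(1-\frac1{\alpha_j}\Big)e_j,\qquad
\Psi(\ell)=\max_{i\ne j}\langle\tilde w^{ij},\ell\rangle .
\]

\begin{lem}\label{lem:cap}
For all $\ell\ge0$, $\Psi(\ell)\le\Phi(\ell)\le\alpha\Psi(\ell)$. Moreover $\|\tilde w^{ij}\|_1\le1+2\lambda$, and under (A1) each function $\langle\tilde w^{ij},L(\beta)\rangle$ is convex in $\beta$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:cap}.\end{IEEEproof}

The defense starts from $\beta_1=0$ and runs for $k_0=\lceil1/\delta\rceil$ steps. At step $k$, it chooses a pair $(i,j)$ maximizing $\langle\tilde w^{ij},\tilde L(\beta_k)\rangle$ and computes $h_k=\sum_g\tilde w^{ij}_g\nabla\tilde L_g(\beta_k)$. It obtains $\beta_{k+1}$ by projecting $\beta_k-h_k/\sqrt{k_0}$ onto the ball \eqref{eq:R}. The output $\bar\beta$ is the average of $\beta_1,\dots,\beta_{k_0}$.

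\begin{thm}\label{thm:defense}
For every dataset in $\mathcal D(\kappa,s,\rho)$ and every $\epsilon$-attack:
\begin{enumerate}
\item any minimizer $\beta$ of $\Phi(\tilde L(\cdot))$ over the ball \eqref{eq:R} satisfies $J(\beta)\le J^*+C\delta$;
\item the defense runs in time polynomial in the input size and $1/\delta$, and $J(\bar\beta)\le\alpha J^*+C\sqrt\delta$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:defense}.\end{IEEEproof}

The first part shows that the poisoned data contain enough information to approach $J^*$ for every $\lambda$. The second part does so efficiently when $\lambda\le\pi_{\min}+1/(\kappa-1)$, which is the range where $\alpha=1$.

\section{Optimality of the defense}\label{sec:opt}
Fix $\kappa$, $\lambda$ and a rational vector $\pi$ with $\alpha>1$. We say that a polynomial-time defender $\mathcal A$ \emph{beats $\alpha$} if there are constants $\gamma\in(0,\alpha)$, $\epsilon_0\in(0,1/2]$, $s_0\in(0,1]$ and $\rho_0\ge25\kappa\sqrt{s_0}$ with the following property. For every dataset in $\mathcal D(\kappa,s_0,\rho_0)$ with proportions $\pi$ and every $\epsilon_0$-insertion, with probability at least $2/3$ its output satisfies
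\begin{equation}\label{eq:beat}
J(\beta)\le(\alpha-\gamma)\max\{J^*,1\}.
\end{equation}
This is a weak demand. It concerns a single choice of constants, all of which may be arbitrarily small, and the maximum with $1$ allows additive error.

We compare it with robust covariance estimation. An \emph{$(s,\rho,\epsilon)$-instance} consists of points $x_1,\dots,x_N\in\R^d$ and an unknown set $G$ of at least $(1-\epsilon)N$ clean indices, such that
\begin{equation}\label{eq:cov}
\Sigma:=\frac1N\sum_{i\in G}x_ix_i^\top\succ0,\qquad
\frac1N\sum_{i\in U}x_ix_i^\top\preceq\rho\Sigma\quad\text{for all }U\subseteq G\text{ with }|U|\le sN .
\end{equation}
No bound on the condition number of $\Sigma$ is assumed.

\begin{thm}\label{thm:amp}
Suppose that some defender beats $\alpha$. Then there is a constant $C_0$ with the following property. For all $\rho\in(0,1/C_0]$ and $s\in(0,1]$, there are $\epsilon>0$ and a polynomial-time algorithm that, on every $(s,\rho,\epsilon)$-instance, outputs a matrix $\hat\Sigma$ with
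\[
(1-C_0\rho)\Sigma\preceq\hat\Sigma\preceq(1+C_0\rho)\Sigma ,
\]
with probability at least $1-(N+1)3^{-N}$.
\end{thm}

The constant $C_0$ does not depend on $\rho$ or $s$, although the degree of the polynomial does. The proof has three steps.

\smallskip\noindent\textbf{From fairness to a low-variance direction}\\
Let $j_0$ be a smallest group, and put $\Lambda=1+\lambda-\pi_{\min}=\alpha\kappa/(\kappa-1)$.

\begin{lem}\label{lem:gadget}
Let $0\preceq Q\preceq I$ have smallest eigenvalue $\sigma<1$. Suppose that
\[
L_{j_0}(\beta)=\kappa\|\beta\|^2,\qquad L_g(\beta)=1+\|\beta\|^2+(\kappa-1)\beta^\top Q\beta\quad(g\ne j_0).
\]
Then $\max\{J^*,1\}\le\Lambda/(\alpha(1-\sigma))$, and $J(\beta)<\Lambda$ implies $\beta^\top Q\beta<(1-1/\alpha)\|\beta\|^2$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:gadget}.\end{IEEEproof}

Thus a defender that beats $\alpha$ finds a direction of low variance whenever $\sigma<\gamma/\alpha$. To estimate a covariance accurately, we need such a direction even when $\sigma$ is close to $1$.

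\smallskip\noindent\textbf{Amplifying the deficit}\\
The tensor product of $t$ independent samples replaces $\sigma$ by $\sigma^t$. The next lemma controls its tails in every direction, including directions that are not product tensors.

\begin{lem}\label{lem:tensor}
Let $\mu$ be a measure of total mass at most $1$ on a finite family of vectors in $\R^d$. Suppose that $\int xx^\top d\mu\preceq I$, and that $\int_Uxx^\top d\mu\preceq\rho'I$ whenever $\mu(U)\le s$. For every $T\in(\R^d)^{\otimes t}$ with $\|T\|\le1$, the function $f=\langle T,x^{(1)}\otimes\dots\otimes x^{(t)}\rangle$ satisfies
\[
\int f^2\,\one\{f^2>s^{-t}\}\,d\mu^{\otimes t}\le t\rho' .
\]
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:tensor}.\end{IEEEproof}

Since the bound is linear in $t$, we can take $t$ of order $1/\rho$. A deficit that is only a constant multiple of $\rho$ then becomes nearly total.

\begin{lem}\label{lem:dir}
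Suppose that some defender beats $\alpha$. There is $C_1\ge1$ such that, for all $\rho\in(0,1/(2C_1)]$ and $s\in(0,1]$, there are $\epsilon\in(0,s\rho]$ and a polynomial-time algorithm with the following guarantee. Let $\frac1N\sum_ix_ix_i^\top=I$, let $|G|\ge(1-\epsilon)N$, and put $S=\frac1N\sum_{i\in G}x_ix_i^\top$. Suppose that
\begin{equation}\label{eq:abs}
\frac1N\sum_{i\in U}x_ix_i^\top\preceq2\rho I\quad\text{for all }U\subseteq G\text{ with }|U|\le sN.
\end{equation}
Given only the points, the algorithm outputs a list of unit vectors. If $\lambda_{\min}(S)\le1-C_1\rho$, then with probability at least $1-3^{-N}$ the list contains a vector $u$ with $u^\top(I-S)u\ge5\rho$.
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:dir}.\end{IEEEproof}

\smallskip\noindent\textbf{Removing the inserted points}\\
Along such a vector $u$, the tail of the data is dominated by inserted points. We down-weight that tail, whiten the data again, and repeat.

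\begin{IEEEproof}[Proof of Theorem~\ref{thm:amp}]See Appendix~\ref{app:amp}.\end{IEEEproof}

\smallskip\noindent\textbf{Consequences}\\
Call a ratio $r\ge1$ \emph{attainable} if for every $\gamma>0$ there is $\rho>0$ such that, for every $s$, some polynomial-time defender and some $\epsilon>0$ achieve $J(\beta)\le rJ^*+\gamma$, with probability at least $2/3$, on $\mathcal D(\kappa,s,\rho)$ under $\epsilon$-insertions.

\begin{cor}\label{cor:01}
The least attainable ratio is either $1$ or $\alpha$. It is $1$ if and only if the conclusion of Theorem~\ref{thm:amp} holds.
\end{cor}
\begin{IEEEproof}See Appendix~\ref{app:01}.\end{IEEEproof}

To decide between the alternatives, consider sparse PCA with parameters $(\theta,m,\epsilon)$. One observes $d$ independent samples from $\mathcal N(0,I+\theta aa^\top)$ in dimension $N=md$, where $a$ is an unknown unit vector with at most $\epsilon N$ nonzero entries. An algorithm \emph{solves} the problem if, for every such $a$, it returns a unit vector $\hat a$ with $\langle\hat a,a\rangle^2\ge1/2$, with probability tending to $1$ as $d\to\infty$.

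Ordinary PCA fails when $m>\theta^2$ \cite{paul}. For fixed $\epsilon$, all polynomial-time algorithms are conjectured to fail there as well. The evidence includes analyses of message passing \cite{lkz} and low-degree lower bounds \cite{bkw,dkwb}. We need only that failure occurs eventually.

\begin{hyp}\label{hyp}
For every $\theta$ there is $m_0$ such that, for all integers $m\ge m_0$ and all $\epsilon\in(0,1)$, no polynomial-time algorithm solves sparse PCA with parameters $(\theta,m,\epsilon)$.
\end{hyp}

\begin{thm}\label{thm:hard}
Under Hypothesis~\ref{hyp}, no defender beats $\alpha$. Hence the least attainable ratio is exactly \eqref{eq:alpha}, and ratio $1$ is attainable if and only if
\[
\lambda\le\pi_{\min}+\frac1{\kappa-1}.
\]
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:hard}.\end{IEEEproof}

\section{Gaussian data}\label{sec:gauss}
The hard datasets above are built from tensors. The same ratio also appears for Gaussian samples, through a direct reduction from a second well-studied problem.

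In the \emph{planted sparse vector} problem, $v$ is a uniformly random unit vector in $\R^p$. Each sample is standard Gaussian on $v^\perp$. Independently, its coordinate along $v$ is $0$ with probability $1-\epsilon$ and is $\mathcal N(0,1/\epsilon)$ otherwise. The goal is to find $v$. For $\epsilon\gg p^{-1/2}$, known efficient algorithms need about $\epsilon^2p^2$ samples, and low-degree bounds suggest that this is necessary \cite{mw,dhpt}.

\begin{prop}\label{prop:gauss}
Fix $\kappa,\lambda,\pi$ with $\alpha>1$, and $\gamma\in(0,\alpha)$. Let $p\to\infty$ with $n/p\to\infty$, $\epsilon\le1/6$ and $\epsilon n\to\infty$. Consider clean groups that are independent samples from centered Gaussian laws, with total size $n$ and satisfying (A1) with probability $1-o(1)$. Suppose that a polynomial-time defender achieves \eqref{eq:beat} with probability at least $2/3$ for all such laws and all $3\epsilon$-insertions. Then a polynomial-time algorithm, given $2n$ planted sparse vector samples, finds a unit vector $u$ with $\langle u,v\rangle^2>1/\alpha$, with probability at least $2/3-o(1)$.
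\end{prop}
\begin{IEEEproof}See Appendix~\ref{app:gauss}.\end{IEEEproof}

When $n/p\to\infty$, the union bound in Appendix~\ref{app:hard} shows that these datasets satisfy (A2) for each fixed $s$, with $\rho=O(\kappa s\log(e/s))$. So Theorem~\ref{thm:defense} gives ratio $\alpha$ from a nearly linear number of samples. If the planted problem is hard as conjectured, then for constant $\epsilon$ no efficient defender improves on $\alpha$ with $p^{2-\Omega(1)}$ samples. Under the same conjecture, when $n=p^{1+c}$ for a small $c>0$, inserting $O(p^{1/2+2c})$ points already forces the loss.

\section{Conclusion}\label{sec:conc}
We have shown that an efficient defender against poisoning can approximate the accuracy-parity objective within the factor $\alpha$, and that any improvement is equivalent to robust covariance estimation for stable data. Under Hypothesis~\ref{hyp}, weakening the fairness penalty until the objective is convex is therefore optimal in the worst case. That hypothesis is an average-case assumption, and we do not know how to derive it from $\mathrm P\ne\mathrm{NP}$ or from the planted clique conjecture. It remains open whether $\alpha$ can be beaten on all data with bounded fourth moments.

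\appendices
\section{Proof of Lemma~\ref{lem:huber}}\label{app:huber}
Fix a group and write $n,\hat n$ for $n_g,\hat n_g$, so that $|\hat n-n|\le\epsilon n$. Let $G$ index the genuine samples that were not deleted, and let $O$ index the inserted ones. By (A1), $\E_gzz^\top\preceq2\kappa I$. Therefore
\[
\sum_{i\in G}\hat z_i\hat z_i^\top\preceq2(2\kappa+\epsilon)nI\preceq10\kappa\hat nI,\qquad |O|\le2\epsilon\hat n .
\]
Thus $\omega=\one_G$ satisfies \eqref{eq:weights} with slack, and the ellipsoid method finds a feasible point in polynomial time.

Let $\|\beta\|\le R+1$, and let $r_i$ and $\hat r_i$ be the clean and observed residuals. Since $\|(-\beta,1)\|\le R+2$, we have $\E_gr^2\le s\tau^2$. So at most $sn$ clean samples have $|r_i|>\tau$, and (A2) gives
\[
0\le L_g(\beta)-\E_gH(r)\le\rho(R+2)^2 .
\]
Give the deleted samples weight $\omega_i=0$. Then
\[
\hat n\tilde L_g(\beta)-n\E_gH(r)=\sum_{i\in O}\omega_iH(\hat r_i)+\sum_{i\in G}\omega_i\big(H(\hat r_i)-H(r_i)\big)-\sum_{i\text{ genuine}}(1-\omega_i)H(r_i).
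\]
The function $H$ is $2\tau$-Lipschitz and $H(0)=0$. By Cauchy--Schwarz, the three sums are bounded in absolute value by $2\tau(R+2)$ times, respectively,
\[
\sqrt{\epsilon n}\sqrt{11\kappa\hat n},\qquad \sqrt n\sqrt{\epsilon n},\qquad \sqrt{3\epsilon\hat n+\epsilon n}\sqrt{2\kappa n}.
\]
Each bound is at most $Cn\sqrt{\epsilon/s}$. Also $|\hat n-n|\,\E_gH(r)\le C\epsilon n$. Hence $|\tilde L_g-L_g|\le C\delta$ on the ball of radius $R+1$.

Now let $\|\beta\|\le R$ and let $u$ be a unit vector. Since $\tilde L_g$ is convex and $L_g$ is quadratic,
\[
\sqrt\delta\,\langle\nabla\tilde L_g(\beta),u\rangle\le\tilde L_g(\beta+\sqrt\delta u)-\tilde L_g(\beta)\le\sqrt\delta\,\langle\nabla L_g(\beta),u\rangle+\kappa\delta+2C\delta .
\]
Dividing by $\sqrt\delta$ and maximizing over $u$ gives the gradient bound.

\section{Proof of Lemma~\ref{lem:cap}}\label{app:cap}
Write $\tilde w=\tilde w^{ij}$. Its coordinates sum to $1$, those other than $j$ are nonnegative, and
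\[
\tilde w_j=1-\frac{1+\lambda-\pi_j}{\alpha_j}=\max\Big\{\pi_j-\lambda,\,-\frac1{\kappa-1}\Big\}.
\]
The vector $\tilde w-\pi$ sums to zero, is nonpositive outside coordinate $i$, and is at most $\lambda$ in coordinate $i$. Hence $\|\tilde w\|_1\le1+2\lambda$ and $\langle\tilde w-\pi,\ell\rangle\le\lambda(\max_g\ell_g-\min_g\ell_g)$. This gives $\Psi\le\Phi$.

For $\ell\ge0$, take a pair $(i,j)$ attaining $\Phi(\ell)$. Then $\Psi(\ell)\ge\Phi(\ell)/\alpha_j\ge\Phi(\ell)/\alpha$.

If $\tilde w_j\ge0$, convexity is clear. Otherwise (A1) gives
\[
\sum_g\tilde w_g\E_gxx^\top\succeq(1-\tilde w_j+\kappa\tilde w_j)I\succeq0 .
\]

\section{Proof of Theorem~\ref{thm:defense}}\label{app:defense}
The function $\Phi$ is $(1+2\lambda)$-Lipschitz in the maximum norm. The first part therefore follows from Lemma~\ref{lem:huber} and \eqref{eq:R}.

For the second part, let $\beta^*$ minimize $J$. Let $q_k(\beta)=\langle\tilde w^{ij},L(\beta)\rangle$ for the pair chosen at step $k$. By Lemmas~\ref{lem:huber} and~\ref{lem:cap}, $\|h_k\|\le C$ and
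\[
\Psi(L(\beta_k))-\Psi(L(\beta^*))\le q_k(\beta_k)-q_k(\beta^*)+C\delta\le\langle h_k,\beta_k-\beta^*\rangle+C\sqrt\delta .
\]
Projection onto the ball does not increase the distance to $\beta^*$, so
\[
2\langle h_k,\beta_k-\beta^*\rangle\le\sqrt{k_0}\big(\|\beta_k-\beta^*\|^2-\|\beta_{k+1}-\beta^*\|^2\big)+\|h_k\|^2/\sqrt{k_0}.
\]
Averaging over $k$ and using the convexity of $\Psi(L(\cdot))$ gives $\Psi(L(\bar\beta))\le J^*+C\sqrt\delta$. Finally, $J(\bar\beta)\le\alpha\Psi(L(\bar\beta))$ and $\alpha\le1+\lambda$.

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
Take $\beta$ along an eigenvector of $Q$ for $\sigma$, with $\|\beta\|^2=1/((\kappa-1)(1-\sigma))$. All group losses then equal $\kappa/((\kappa-1)(1-\sigma))$. This number exceeds $1$ and equals $\Lambda/(\alpha(1-\sigma))$, which proves the first claim.

For any $\beta$ and any $i\ne j_0$,
\[
J(\beta)\ge\langle w^{ij_0},L(\beta)\rangle=\Lambda L_i(\beta)-(\Lambda-1)\kappa\|\beta\|^2
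=\Lambda+\alpha\kappa\Big(\beta^\top Q\beta-\Big(1-\frac1\alpha\Big)\|\beta\|^2\Big),
\]
where we used $\Lambda(\kappa-1)=\alpha\kappa$. The second claim follows.

\section{Proof of Lemma~\ref{lem:tensor}}\label{app:tensor}
Contract the first $j$ modes of $T$ with $x^{(1)},\dots,x^{(j)}$, and let $V_j$ be the squared norm of the result. Thus $V_0\le1$ and $V_t=f^2$. With $x^{(1)},\dots,x^{(j-1)}$ fixed, $V_j=(x^{(j)})^\top Px^{(j)}$ for a positive semidefinite matrix $P$ of trace $V_{j-1}$. Hence
\begin{equation}\label{eq:super}
\int V_j\,d\mu(x^{(j)})\le V_{j-1}.
\end{equation}
Let $U_j$ be the event $V_j>V_{j-1}/s$. With the earlier vectors fixed, Markov's inequality shows that it has measure at most $s$. It is empty if $V_{j-1}=0$. The hypothesis then gives
\[
\int V_j\one_{U_j}\,d\mu(x^{(j)})\le\rho'\tr P=\rho'V_{j-1}.
\]
Applying \eqref{eq:super} to the later coordinates and then to the earlier ones yields $\int V_t\one_{U_j}\,d\mu^{\otimes t}\le\rho'$. If $V_t>s^{-t}$, then some $U_j$ occurs. Summing over $j$ completes the proof.

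\section{Proof of Lemma~\ref{lem:dir}}\label{app:dir}
Let $\mathcal A$ beat $\alpha$ with constants $\gamma,\epsilon_0,s_0,\rho_0$. Set
\[
c=\min\Big\{\frac1{10\alpha},\frac{\rho_0}{100\kappa}\Big\},\qquad C_1=\frac2c\Big(1+\log\frac\alpha\gamma\Big),
\]
\[
t=\lfloor c/\rho\rfloor,\qquad M=\lceil s^{-t}\rceil,\qquad \epsilon=\min\Big\{s\rho,\frac{\epsilon_0}{2\alpha tM}\Big\}.
\]
Since $\rho\le c$, we have $c/(2\rho)\le t\le c/\rho$.

\textbf{Step 1: the dataset.} Let $p=d^t$. There is a polynomial-time constructible family of $O(p^2)$ vectors in $\{\pm1\}^p$ such that a uniform member has unbiased, four-wise independent coordinates \cite{abi}. Let $\Omega$ be the set of all choices of
\begin{itemize}
\item indices $i(j,l)\in\{1,\dots,N\}$ for $j\le t$ and $l\le M$;
\item signs $\xi_0,\xi_1,\dots,\xi_M$;
\item a member $\zeta$ of this family.
\end{itemize}
As $t$ and $M$ are constants, $\Omega$ has polynomial size. For each element of $\Omega$, put
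\[
Z=\frac1{\sqrt M}\sum_{l=1}^M\xi_l\;x_{i(1,l)}\otimes\dots\otimes x_{i(t,l)}.
\]
Give group $j_0$ the sample $(\sqrt\kappa\,\zeta,0)$. Give every other group the sample $(\zeta+bZ,\xi_0)$, where $b^2=(\kappa-1)(1-t\epsilon)$. Repeat the samples of group $g$ a number of times proportional to $\pi_g$. This construction does not use $G$.

For the analysis, call an element of $\Omega$ clean if all its indices lie in $G$. In every group, regard the samples from the other elements as inserted. The clean proportions are then exactly $\pi$. The ratio of inserted to clean samples is at most $tM\epsilon/(1-tM\epsilon)\le\epsilon_0$.

\textbf{Step 2: condition (A1).} Let $\E$ denote the average over clean elements, and let $\vartheta=(|G|/N)^t\ge1-t\epsilon\ge1/2$. Then $\E ZZ^\top=S^{\otimes t}/\vartheta$. The variables $Z,\zeta,\xi_0$ are independent and centered. So (A1) holds, and the clean losses have the form in Lemma~\ref{lem:gadget} with
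\begin{equation}\label{eq:Q}
Q=\frac{1-t\epsilon}{\vartheta}S^{\otimes t},\qquad (1-t\epsilon)S^{\otimes t}\preceq Q\preceq S^{\otimes t}\preceq I .
\end{equation}

\textbf{Step 3: condition (A2).} Let $(T,u_0)$ be a unit vector in $\R^{p+1}$. The variables $f_l=\langle T,x_{i(1,l)}\otimes\dots\otimes x_{i(t,l)}\rangle$ are independent and identically distributed, with $\E f_l^2\le1/\vartheta\le2$. Write $f_l=f_l'+f_l''$, where $f_l'=f_l\one\{f_l^2\le s^{-t}\}$. Apply Lemma~\ref{lem:tensor} to the measure with mass $1/N$ at each index in $G$. By \eqref{eq:abs},
\[
\E(f_l'')^2\le2t\rho/\vartheta\le4c .
\]
Let $F'=M^{-1/2}\sum_l\xi_lf_l'$ and define $F''$ likewise, so that $\langle T,Z\rangle=F'+F''$. Their summands are independent and symmetric. Hence
\[
\E(F')^4\le3\cdot2^2+2s^{-t}/M\le16,\qquad \E(F'')^2\le4c .
\]
Four-wise independence gives $\E(\langle T,\zeta\rangle+u_0\xi_0)^4\le3$. Let $U$ contain at most a fraction $s_0$ of the clean samples of a group $g\ne j_0$. The inequalities of Minkowski and H\"older give
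\[
\Big(\E_g\big[(\langle T,x\rangle+u_0y)^2\one_U\big]\Big)^{1/2}\le(2+2\sqrt\kappa)s_0^{1/4}+2\sqrt{\kappa c}\le\tfrac45\sqrt{\rho_0}+\tfrac15\sqrt{\rho_0}.
\]
For group $j_0$, the same quantity is at most $2\sqrt\kappa\,s_0^{1/4}\le\sqrt{\rho_0}$. Thus the clean dataset lies in $\mathcal D(\kappa,s_0,\rho_0)$.

\textbf{Step 4: decoding.} Run $\mathcal A$ independently $N$ times. For each nonzero output $\beta$, put $T=\beta/\|\beta\|$. Let $T_j$ be the $d\times d^{t-1}$ flattening of $T$ along mode $j$, and let $P_j=T_jT_j^\top$. This matrix is positive semidefinite with trace $1$. Add an orthonormal eigenbasis of each $P_j$ to the list.

Suppose that $\lambda_{\min}(S)\le1-C_1\rho$. By \eqref{eq:Q},
\[
\sigma=\lambda_{\min}(Q)\le e^{-C_1\rho t}\le e^{-C_1c/2}<\gamma/\alpha .
\]
With probability at least $1-3^{-N}$, some output satisfies \eqref{eq:beat}. For this output, Lemma~\ref{lem:gadget} gives $J(\beta)<\Lambda$, and so $\beta\ne0$ and $T^\top QT<1-1/\alpha$. Since $t\epsilon\le1/(2\alpha)$, \eqref{eq:Q} implies
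\[
T^\top S^{\otimes t}T\le\frac{1-1/\alpha}{1-1/(2\alpha)}\le1-\frac1{2\alpha}.
\]
For numbers $\sigma_j\in[0,1]$, we have $1-\prod_j\sigma_j\le\sum_j(1-\sigma_j)$. Using this in a product eigenbasis of $S^{\otimes t}$ gives
\[
\sum_{j=1}^t\tr\big(P_j(I-S)\big)\ge1-T^\top S^{\otimes t}T\ge\frac1{2\alpha}.
\]
Each trace is a weighted average of $u^\top(I-S)u$ over listed vectors $u$. One of these vectors therefore satisfies $u^\top(I-S)u\ge1/(2\alpha t)\ge5\rho$.

\section{Proof of Theorem~\ref{thm:amp}}\label{app:amp}
Take $C_1$ and $\epsilon$ from Lemma~\ref{lem:dir}, and let $C_0=2C_1$. Let $O$ be the complement of $G$. Start with weights $\omega_i=1$ and repeat the following steps.
\begin{enumerate}
\item Compute $\Sigma_\omega=\frac1N\sum_i\omega_ix_ix_i^\top$ and $\tilde x_i=\sqrt{\omega_i}\,\Sigma_\omega^{-1/2}x_i$. Apply Lemma~\ref{lem:dir} to the points $\tilde x_i$.
\item For each listed $u$, compute the scores $q_i=\langle u,\tilde x_i\rangle^2\,\one\{\langle u,\tilde x_i\rangle^2>1/s\}$. If no listed $u$ has $\sum_iq_i\ge4\rho N$, output $\Sigma_\omega$.
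\item Otherwise, choose such a $u$. Subtract from $\omega$ the largest multiple of $q$ that leaves $\omega\ge0$.
\end{enumerate}
Each update sets a positive weight to zero, so there are at most $N+1$ rounds. We show by induction that
\begin{equation}\label{eq:inv}
\sum_{i\in G}(1-\omega_i)\le\sum_{i\in O}(1-\omega_i).
\end{equation}

Assume \eqref{eq:inv}. The vector $(1-\omega_i)_{i\in G}$ has entries in $[0,1]$ and sum at most the integer $|O|\le sN$. It is thus a convex combination of indicators of sets of size at most $sN$. By \eqref{eq:cov},
\begin{equation}\label{eq:low}
\Sigma_\omega\succeq\frac1N\sum_{i\in G}\omega_ix_ix_i^\top\succeq(1-\rho)\Sigma .
\end{equation}
So the points $\tilde x_i$ are well defined and have second moment $I$. They satisfy \eqref{eq:abs}, because $\rho/(1-\rho)\le2\rho$. For every unit $u$, at most $sN$ scores are nonzero, and hence $\sum_{i\in G}q_i\le2\rho N$. An update therefore removes at least as much weight from $O$ as from $G$. This preserves \eqref{eq:inv}.

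With probability at least $1-(N+1)3^{-N}$, no call to Lemma~\ref{lem:dir} fails. Consider the last round, and put $S=\frac1N\sum_{i\in G}\tilde x_i\tilde x_i^\top$. If $\lambda_{\min}(S)\le1-C_1\rho$, then some listed $u$ has
\[
\frac1N\sum_{i\in O}q_i\ge u^\top(I-S)u-\frac\epsilon s\ge4\rho ,
\]
and the algorithm would not have stopped. Hence $S\succeq(1-C_1\rho)I$, which gives
\[
\Sigma_\omega\preceq\frac{\Sigma}{1-C_1\rho}\preceq(1+C_0\rho)\Sigma .
\]
Together with \eqref{eq:low}, this proves the theorem.

\section{Proof of Corollary~\ref{cor:01}}\label{app:01}
By Theorem~\ref{thm:defense}, $\alpha$ is attainable. Suppose that $r<\alpha$ is attainable. Take $\gamma=(\alpha-r)/2$, the corresponding value $\rho_0$, and any $s_0$ with $25\kappa\sqrt{s_0}\le\rho_0$. The resulting defender beats $\alpha$, so the conclusion of Theorem~\ref{thm:amp} holds.

It remains to show that this conclusion makes $1$ attainable. We may assume $s\le\rho$, since decreasing $s$ only weakens (A2). Replace each observed sample $(x,y)$ by the two samples $z'=(x,y\pm1)$. This adds $1$ to every clean group loss. For a unit vector $(u,u_0)$, the new clean second moment is at least
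\[
(\|u\|-|u_0|)_+^2+u_0^2\ge\tfrac13 .
\]
On any set of at most $sn_g$ new clean samples, (A2) gives $\sum z'z'^\top\preceq(4\rho+2s)n_gI$. Each group has at most $4n_g$ new samples, so it is an $(s/4,9\rho,\epsilon)$-instance.

Theorem~\ref{thm:amp} now gives a quadratic estimate of each $L_g$, with error $O(\rho+\epsilon)$ on the ball \eqref{eq:R}. Minimizing the estimated objective as in Remark~\ref{rmk:clean} yields $J(\beta)\le J^*+O(\rho+\epsilon)$. The implied constant does not depend on $\rho$, $s$ or $\epsilon$. The success probability is at least $2/3$ once the groups exceed a constant size. For smaller groups, $\epsilon$ can be chosen so that no insertion is possible.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We use the following bounds \cite{ds}. For a $k\times d$ standard Gaussian matrix, the largest singular value exceeds $\sqrt k+\sqrt d+r$ with probability at most $e^{-r^2/2}$. If $k\ge d$, the smallest singular value is below $\sqrt k-\sqrt d-r$ with at most the same probability.

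Suppose that some defender beats $\alpha$, and take $C_0$ from Theorem~\ref{thm:amp}. Fix $\theta\ge512$ with
\begin{equation}\label{eq:theta}
16\sqrt\theta+16+64C_0\le\theta/8 .
\end{equation}
Let $m\ge\max\{100,32C_0\}$ be any integer, and put $\rho=32/m$. Choose $s\in(0,1]$ with $s\log(e/s)\le1/m$. Choose $\epsilon\le s/2$ small enough for Theorem~\ref{thm:amp}. We solve sparse PCA with parameters $(\theta,m,\epsilon)$. Since $\theta$ does not depend on $m$, this contradicts Hypothesis~\ref{hyp}.

Arrange the $d$ samples as the columns of
\[
Y=W+\sqrt\theta\,ah^\top\in\R^{N\times d},
\]
where $W$ and $h$ are independent and standard Gaussian. Regard the $N$ \emph{rows} of $Y$ as points in $\R^d$. Let $O$ be the support of $a$ and let $G$ be its complement. Write $W_U$ for the rows of $W$ indexed by $U$, and put $\Sigma=W_G^\top W_G/N$.

There are at most $(e/s)^{sN}\le e^d$ sets $U$ of size at most $sN$, and $sN\le d$. Use the singular value bounds with $r=2\sqrt d$ for these sets and with $r=\sqrt d$ for $G$. With probability $1-o(1)$,
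\[
\|W_U\|\le4\sqrt d\ \text{ for all }|U|\le sN,\qquad \tfrac12I\preceq\Sigma\preceq2I,\qquad \tfrac d2\le\|h\|^2\le4d .
\]
On this event the rows form an $(s,\rho,\epsilon)$-instance. Theorem~\ref{thm:amp} gives $\hat\Sigma$ with $N\|\hat\Sigma-\Sigma\|\le64C_0d$. Now
\[
Y^\top Y-N\hat\Sigma=\theta hh^\top+\sqrt\theta\,(ha^\top W+W^\top ah^\top)+W_O^\top W_O+N(\Sigma-\hat\Sigma).
\]
By \eqref{eq:theta}, the last three terms have total norm at most $\theta d/8\le\theta\|h\|^2/4$. A top unit eigenvector $u$ of the left side therefore satisfies $\langle h,u\rangle^2\ge\|h\|^2/2\ge d/4$.

We have $Yu=\nu a+Wu$ with $|\nu|\ge\sqrt{\theta d}/2$. Let $a'$ keep the $k=\lfloor\epsilon N\rfloor$ entries of $Yu$ that are largest in absolute value. Let $U$ be the union of these positions and $O$, so that $|U|\le sN$. The vector $a'$ is a closest $k$-sparse vector to the restriction of $Yu$ to $U$. Hence
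\[
\|a'-\nu a\|\le2\|W_Uu\|\le8\sqrt d .
\]
The unit vector $\hat a=a'/\|a'\|$ thus satisfies $\langle\hat a,a\rangle^2\ge1-256/\theta\ge1/2$, as required. The remaining claims follow from the first paragraph of Appendix~\ref{app:01} and Theorem~\ref{thm:defense}.

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}
Fix a small constant $\xi>0$. For each $g\ne j_0$, take $\lceil(1+2\epsilon)n_g\rceil$ fresh planted samples $x^\circ$. Turn each into the sample
\[
x=\sqrt{1+\xi}\,h+\sqrt{\kappa-1-2\xi}\,x^\circ,\qquad y\sim\mathcal N(0,1-\xi),
\]
where $h\sim\mathcal N(0,I)$ and $y$ are drawn independently. For group $j_0$, draw $n_{j_0}$ samples with $x\sim\mathcal N(0,(\kappa-\xi)I)$ and $y=0$.

Since $(1+2\epsilon)(1-\epsilon)\ge1+\epsilon/2$ and $\epsilon n\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, each group $g\ne j_0$ has at least $n_g$ samples with $\langle x^\circ,v\rangle=0$. Regard the first $n_g$ of these as clean and all other samples of the group as inserted. For large $p$ this is a $3\epsilon$-insertion. Given $v$, the clean samples are independent and Gaussian, with feature variance $1+\xi$ along $v$ and $\kappa-\xi$ on $v^\perp$.

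Since $n/p\to\infty$, the empirical second-moment matrices converge to their expectations in spectral norm. So with probability $1-o(1)$, (A1) holds and
\[
|J(\beta)-J_0(\beta)|\le C\xi(1+\|\beta\|^2)\quad\text{for all }\beta,
\]
where $J_0$ is the objective of Lemma~\ref{lem:gadget} with $Q=I-vv^\top$, and $C$ depends only on $\kappa$ and $\lambda$. Evaluating at $v/\sqrt{\kappa-1}$ gives $\max\{J^*,1\}\le\Lambda/\alpha+O(\xi)$. An output satisfying \eqref{eq:beat} therefore has $J(\beta)\le\Lambda-\gamma+O(\xi)$. For small $\xi$, it lies in the ball \eqref{eq:R} and has $J_0(\beta)<\Lambda$. Lemma~\ref{lem:gadget} then gives $\langle\beta,v\rangle^2>\|\beta\|^2/\alpha$, and we return $u=\beta/\|\beta\|$.

\begin{thebibliography}{99}
\bibitem{solans} D. Solans, B. Biggio, and C. Castillo, ``Poisoning attacks on algorithmic fairness,'' in \emph{Proc. ECML PKDD}, 2020.
\bibitem{chang} H. Chang, T. D. Nguyen, S. K. Murakonda, E. Kazemi, and R. Shokri, ``On adversarial bias and the robustness of fair machine learning,'' arXiv:2006.08669, 2020.
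\bibitem{jinlai} Y. Jin and L. Lai, ``Fairness-aware regression robust to adversarial attacks,'' \emph{IEEE Trans. Signal Process.}, 2023. arXiv:2211.04449.
\bibitem{chi} J. Chi, Y. Tian, G. J. Gordon, and H. Zhao, ``Understanding and mitigating accuracy disparity in regression,'' in \emph{Proc. ICML}, 2021.
\bibitem{khalili} M. M. Khalili, X. Zhang, and M. Abroshan, ``Loss balancing for fair supervised learning,'' in \emph{Proc. ICML}, 2023.
\bibitem{konst} N. Konstantinov and C. H. Lampert, ``Fairness-aware PAC learning from corrupted data,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.
\bibitem{celis} L. E. Celis, A. Mehrotra, and N. K. Vishnoi, ``Fair classification with adversarial perturbations,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{scv} J. Steinhardt, M. Charikar, and G. Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' in \emph{Proc. ITCS}, 2018.
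\bibitem{dkk} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, ``Robust estimators in high dimensions without the computational intractability,'' in \emph{Proc. FOCS}, 2016.
\bibitem{prasad} A. Prasad, A. S. Suggala, S. Balakrishnan, and P. Ravikumar, ``Robust estimation via robust gradient estimation,'' \emph{J. R. Stat. Soc. B}, vol. 82, 2020.
\bibitem{pjl} A. Pensia, V. Jog, and P.-L. Loh, ``Robust regression with covariate filtering: Heavy tails and adversarial contamination,'' arXiv:2009.12976, 2020.
\bibitem{adil} D. Adil, J. B{\l}asiok, H. Chen, and D. N. Sridharan, ``On efficient robust regression with subquadratic samples,'' arXiv:2605.18042, 2026.
\bibitem{kss} P. K. Kothari, J. Steinhardt, and D. Steurer, ``Robust moment estimation and improved clustering via sum of squares,'' in \emph{Proc. STOC}, 2018.
\bibitem{dks} I. Diakonikolas, D. M. Kane, and A. Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. FOCS}, 2017.
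\bibitem{dhpt} I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, ``SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more,'' in \emph{Proc. STOC}, 2025.
\bibitem{hl} S. B. Hopkins and J. Li, ``How hard is robust mean estimation?'' in \emph{Proc. COLT}, 2019.
\bibitem{bb} M. Brennan and G. Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{Proc. COLT}, 2020.
\bibitem{bbh} B. Barak, F. G. S. L. Brand\~ao, A. W. Harrow, J. Kelner, D. Steurer, and Y. Zhou, ``Hypercontractivity, sum-of-squares proofs, and their applications,'' in \emph{Proc. STOC}, 2012.
\bibitem{bienstock} D. Bienstock, ``A note on polynomial solvability of the CDT problem,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{paul} D. Paul, ``Asymptotics of sample eigenstructure for a large dimensional spiked covariance model,'' \emph{Statistica Sinica}, vol. 17, 2007.
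\bibitem{lkz} T. Lesieur, F. Krzakala, and L. Zdeborov\'a, ``Phase transitions in sparse PCA,'' in \emph{Proc. ISIT}, 2015.
\bibitem{bkw} A. S. Bandeira, D. Kunisky, and A. S. Wein, ``Computational hardness of certifying bounds on constrained PCA problems,'' in \emph{Proc. ITCS}, 2020.
\bibitem{dkwb} Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, ``Subexponential-time algorithms for sparse PCA,'' \emph{Found. Comput. Math.}, vol. 24, 2024.
\bibitem{mw} C. Mao and A. S. Wein, ``Optimal spectral recovery of a planted vector in a subspace,'' arXiv:2105.15081, 2021.
\bibitem{abi} N. Alon, L. Babai, and A. Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{J. Algorithms}, vol. 7, 1986.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
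\end{thebibliography}
\end{document}
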